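# The Asymptotic Trade-off between Learning Steps and Value Error in Minimax-Based Reinforcement Learning with State Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jiang, Wu and Cybenko asked how accurate aggregated Q-hat-learning is when the minimax optimal values within each cluster differ by at most $\varepsilon$. We determine, asymptotically, the smallest value error that any on-line learner can guarantee under this hypothesis, even if it sees the true states. The tasks have $N$ states, $m\ge2$ actions, costs in $[0,1]$, discount factor $\gamma$ and $\varepsilon\le1/2$. They mix in polylogarithmic time under random actions, and their nonzero transition probabilities and cluster frequencies are at least a constant $p$. As $N\to\infty$, and in the worst case over $p$, the best error after $N^\alpha$ steps is exactly
$$\frac\varepsilon2+\frac{\varepsilon}{2(1-\gamma^k)}\qquad\text{when }1-m^{-k}<\alpha<1-m^{-k-1},\quad k=1,2,\dots$$
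For $\alpha<1-1/m$ no learner beats a constant guess, even when $\varepsilon=0$. If the Q values within each cluster are also $\varepsilon$-close, this staircase moves by one step. Aggregated Q-hat-learning, with replay and a constant offset, is then optimal for all $0<\alpha<1-1/m$.

**Keywords:** reinforcement learning, minimax criterion, state aggregation, lower bounds

## 1. Introduction

State aggregation speeds up reinforcement learning at the price of some error. Jiang, Wu and Cybenko [1] combined it with Heger's Q-hat-learning [2], which estimates worst-case costs. They proved convergence, and observed in an experiment that coarser clusters give fewer learning steps and larger errors. They left open how large the error can be when the optimal values within each cluster differ by at most $\varepsilon$.

A two-state example (Section 5) shows that their algorithm has no error bound that vanishes with $\varepsilon$. We therefore ask how far any algorithm can improve on it while taking far fewer steps than there are states. For large, rapidly mixing tasks whose nonzero transition probabilities and cluster frequencies are bounded below, we prove matching upper and lower bounds. The best error is a step function of the exponent of the number of steps. For $\varepsilon>0$ it has infinitely many jumps, and we find the position and height of each.

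The closest earlier results concern the expected-cost criterion. Tsitsiklis and Van Roy [3] obtained the error $\varepsilon/(1-\gamma)$ for similar optimal values, using a model to back up all actions at a sampled state; see also [4]. Hutter [5] obtained the same error for similar Q values, and a weaker bound for similar optimal values with a common optimal action. Amortila, Jiang and Szepesvári [6] found optimal approximation factors for evaluating a fixed policy. Known lower bounds for offline learning [7,8] use so many states that repeated visits are negligible, whereas the ability to return to a state at will permits much stronger guarantees [9]. Our result describes the range in between, where repeated visits occur only by chance. To our knowledge no exact trade-off was known in this range.

Our upper bound builds on the contraction argument of [3]. The lower bound matches moments and counts collisions, a method from distribution testing [10], and uses interpolation nodes in the style of Špalek [11].

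## 2. Minimax-based Markov Decision Tasks and Q-Hat-Learning

A task has a finite state set $S$, a set $A$ of $m\ge2$ actions, and a discount factor $0<\gamma<1$. Action $a$ in state $s$ produces a cost $r\in[0,1]$ and a successor $s'$ with probability $P(r,s'\mid s,a)$. Let $O(s,a)$ be the finite set of *outcomes* $(r,s')$ of positive probability. The minimax optimal values are the unique solution of
$$Q^*(s,a)=\max_{(r,s')\in O(s,a)}[r+\gamma V^*(s')],\qquad V^*(s)=\min_{a\in A}Q^*(s,a).\tag{1}$$
They lie in $[0,1/(1-\gamma)]$. Starting from zero, Q-hat-learning processes a transition $(s,a,r,s')$ by
$$Q(s,a)\leftarrow\max\{Q(s,a),\ r+\gamma\min_{a'}Q(s',a')\}.\tag{2}$$
It converges to $Q^*$ if every possible transition is processed infinitely often [2].

For $B\subseteq A$ put $Q^*(s,B)=\min_{a\in B}Q^*(s,a)$. For a function $f$ on $S$, define its $k$-step backup by $H_0f(s,A)=f(s)$ and
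$$H_kf(s,B)=\min_{a\in B}\ \max_{(r,s')\in O(s,a)}[r+\gamma H_{k-1}f(s',A)].\tag{3}$$
The backup is monotone in $f$, and adding a constant $c$ to $f$ adds $\gamma^kc$ to it. Also $H_kV^*(s,B)=Q^*(s,B)$ for $k\ge1$.

## 3. State Aggregation

Let $S$ be partitioned into clusters, and let $X(s)$ be the cluster of $s$. Aggregated Q-hat-learning [1] applies (2) with $X(s)$ and $X(s')$ in place of $s$ and $s'$. We consider two hypotheses on the partition. The first is that of [1], and the second implies the first.

- **(V)** $V^*$ varies by at most $\varepsilon$ on each cluster.
- **(Q)** For every action $a$, $Q^*(\cdot,a)$ varies by at most $\varepsilon$ on each cluster.

To treat them together, let $\mathcal B=\{A\}$ and $b=m$ under (V), and let $\mathcal B=\{\{a\}:a\in A\}$ and $b=1$ under (Q). Either hypothesis says that $Q^*(\cdot,B)$ varies by at most $\varepsilon$ on each cluster for every $B\in\mathcal B$. Define
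$$d_k=b\,m^{k-1},\qquad \varepsilon_k=\frac{\varepsilon}{1-\gamma^k}\qquad(k\ge1).\tag{4}$$

Some assumption on exploration is needed, since a worst case that is never seen cannot be learned. Let $\mathcal C(N,p,\tau)$ be the class of partitioned tasks with at most $N$ states that satisfy the chosen hypothesis and the following conditions.

- **(C1)** Every nonzero probability $P(r,s'\mid s,a)$ is at least $p$.
- **(C2)** The Markov chain $P_u$ produced by uniformly random actions has a stationary distribution $\mu$ with $\mu(X)\ge p$ for every cluster $X$. For some positive integer $\tau_0\le\tau$,
$$\frac1{\tau_0}\sum_{i=1}^{\tau_0}P_u^i(s,s')\ge\frac{\mu(s')}2\qquad\text{for all }s,s'.$$

In particular there are at most $1/p$ clusters.

A *learner* knows $S$, the partition and all parameters. From an arbitrary initial state it takes $T$ actions, chosen adaptively and possibly at random. It observes the costs and the true states, and then outputs a function $\hat V$ on $S$. Its *error* is $\max_s|\hat V(s)-V^*(s)|$.

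Let $\mathrm{Err}(N,p,\tau,T)$ be the infimum of the errors that a learner can guarantee with probability at least $2/3$, on every task in $\mathcal C(N,p,\tau)$ and from every initial state. With $m,\gamma,\varepsilon$ fixed, we study
$$E(\alpha)=\sup_{0<p\le1/2}\ \limsup_{N\to\infty}\ \mathrm{Err}\big(N,\,p,\,(\ln N)^2,\,\lfloor N^\alpha\rfloor\big).\tag{5}$$

The optimal learner will be the following *depth-$k$ rule*. Take $T$ uniformly random actions. Define $\hat H_k$ by (3) using only the observed outcomes, with the maximum of an empty set equal to $-\infty$. Solve
$$U(X,B)=\max\Big\{0,\ \max_{s\in X}\hat H_k\bar U(s,B)\Big\},\qquad \bar U(s)=\min_{B\in\mathcal B}U(X(s),B).\tag{6}$$
The right side is a monotone $\gamma^k$-contraction in the table $U$. Thus the solution is unique, and iteration from zero increases to it. Under (Q) with $k=1$, the solution is the limit of aggregated Q-hat-learning when the recorded transitions are replayed indefinitely. In that case only clusters need to be observed.

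## 4. Error Analysis

**Theorem 1:** Fix $m\ge2$, $0<\gamma<1$ and $0\le\varepsilon\le1/2$, and let $E(\alpha)$ be defined by (5). Under either hypothesis, for every $k\ge1$,
$$E(\alpha)=\frac{\varepsilon+\varepsilon_k}{2}\qquad\text{if }\ 1-\frac1{d_k}<\alpha<1-\frac1{d_{k+1}}.\tag{7}$$
This error is attained by the depth-$k$ rule with a constant offset. Under (V), moreover, $E(\alpha)=\frac1{2(1-\gamma)}$ for $0<\alpha<1-1/m$.

Theorem 1 follows from two finite-sample results. The first shows that about $N^{1-1/d_k}$ steps suffice to look $k$ steps ahead from some state of each cluster.

**Theorem 2:** Let $k\ge1$, $d=d_k$, $0<\beta\le1/3$ and $\eta>0$. Put $q=(p/m)^k$, $J=m/p$ and $\Lambda=\ln(J(d+1)/\beta)$. Run the depth-$k$ rule on a task in $\mathcal C(N,p,\tau)$ with
$$T\ge\frac{16\Lambda^2(\tau+k)}{q\,\delta}\,N^{1-1/d}.\tag{8}$$

(a) If $\delta=p$, then $\bar U$ has error at most $\varepsilon_k$ with probability at least $1-\beta$.

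(b) If $\delta=p\,(q/(2J))^{\lceil J/\eta\rceil}$, then $\bar U-(\varepsilon_k-\varepsilon)/2$ has error at most $(\varepsilon+\varepsilon_k)/2+\eta\varepsilon_k$ with probability at least $1-\beta$.

**Proof:** We first bound the overestimate. Let $\Delta$ be the maximum of zero and all the numbers $U(X(s),B)-Q^*(s,B)$. Then $\bar U\le V^*+\Delta$. For $s,s'$ in the same cluster,
$$\hat H_k\bar U(s',B)\le H_k(V^*+\Delta)(s',B)\le Q^*(s,B)+\varepsilon+\gamma^k\Delta .$$
Equation (6) now gives $\Delta\le\varepsilon+\gamma^k\Delta$. Hence, whatever has been observed,
$$\bar U-V^*\le\varepsilon_k.\tag{9}$$

For each pair $(s,a)$ fix an outcome attaining the maximum in (1). The *witness* of $(s,B)$ consists of the paths of length $k$ from $s$ whose first action is in $B$, whose later actions are arbitrary, and whose outcomes are the fixed ones. There are exactly $d$ such paths.

**Fact 1:** Suppose all paths in the witness of $(s,B)$ have been observed, and let $Z$ be the set of their final states. Then
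$$U(X(s),B)\ge Q^*(s,B)-\gamma^k\max_{z\in Z}[V^*(z)-\bar U(z)].\tag{10}$$

Indeed, $\hat H_k\bar U(s,B)$ is at least the minimum, over these paths, of $\sum_{i<k}\gamma^ir_i+\gamma^k\bar U(z)$. Each step of such a path satisfies $r_i+\gamma V^*(s_{i+1})=Q^*(s_i,a_i)\ge V^*(s_i)$, and the first action is in $B$. Therefore $\sum_{i<k}\gamma^ir_i+\gamma^kV^*(z)\ge Q^*(s,B)$, which proves (10).

**Fact 2:** Let $B\in\mathcal B$, and let $G\subseteq S$ be a fixed set with $\mu(G)\ge\delta$. Under (8), with probability at least $1-(d+1)\exp(-\Lambda)$, the whole witness of $(s,B)$ is observed for some $s\in G$.

To prove this, extend the trajectory indefinitely and divide it into rounds. A round waits for a number of steps drawn uniformly from $\{1,\dots,\tau_0\}$ and then records the next $k$ transitions. Given the earlier rounds, the state after the wait has a law $\nu\ge\mu/2$, by (C2). If this state is $s$, mark the round with probability $\mu(s)/(2\nu(s))$.

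The conditional probability that a round is marked and records a given path $\pi$ from $s$ is then $\mu(s)\Pr(\pi\mid s)/2$. This does not depend on the earlier rounds. Also $\Pr(\pi\mid s)\ge q$ for each possible path, by (C1).

Put $\lambda=2\Lambda^2N^{1-1/d}/(q\delta)$, and consider an independent Poisson number of rounds with mean $2\lambda$. By the Chernoff bound this number exceeds $8\lambda$ with probability at most $\exp(-\lambda)\le\exp(-\Lambda)$. Otherwise all the rounds fit into $T$ steps.

The numbers of marked records of distinct paths are independent Poisson variables. For a possible path from $s$, the mean is at least $\lambda q\mu(s)$. If $\lambda q\mu(s)\ge\Lambda$ for some $s\in G$, its witness is incomplete with probability at most $d\exp(-\Lambda)$.

In the remaining case we use $1-\exp(-t)\ge t/(2\Lambda)$ for $0\le t\le\Lambda$, which holds because $\Lambda\ge1$. The witnesses of different states are completed by marked records independently. By convexity, the sum of their completion probabilities is at least
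$$\sum_{s\in G}\Big(\frac{\lambda q\mu(s)}{2\Lambda}\Big)^d\ge\Big(\frac{\lambda q\delta}{2\Lambda}\Big)^dN^{1-d}=\Lambda^d\ge\Lambda .$$
So all of them are incomplete with probability at most $\exp(-\Lambda)$. This proves Fact 2.

There are at most $J$ pairs $(X,B)$. If we specify one set $G$ for each pair, the conclusion of Fact 2 holds for all pairs with probability at least $1-\beta$.

*Part (a).* Take $G=X$, and let $\Delta'=\max_{s,B}[Q^*(s,B)-U(X(s),B)]$. Then $V^*-\bar U\le\Delta'$. Fact 1 and the hypothesis on the clusters give $\Delta'\le\varepsilon+\gamma^k\Delta'$. Together with (9), this proves (a).

*Part (b).* Here we choose witnesses that avoid rare states of unusually high value. Put $I=\lceil J/\eta\rceil$ and $\delta_i=p(q/(2J))^i$, so that $\delta=\delta_I$. Let $W_i(X,B)$ be the largest $w$ for which
$$\mu\{s\in X:Q^*(s,B)\ge w\}\ge\delta_i .$$
For each pair, $W_i$ is nondecreasing in $i$ and increases by at most $\varepsilon$ in total. Hence there is an $i<I$ such that $W_{i+1}\le W_i+\eta\varepsilon$ for all pairs. Fix this $i$.

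Call a state $z$ *high* if $Q^*(z,B)>W_{i+1}(X(z),B)$ for some $B$. The high states have mass at most $J\delta_{i+1}=q\delta_i/2$. Let $Y$ be the set of states from which a high state can be reached in exactly $k$ steps. By stationarity, $q\mu(Y)$ is at most the mass of the high states, so $\mu(Y)\le\delta_i/2$. Consequently
$$G(X,B)=\{s\in X\setminus Y:\ Q^*(s,B)\ge W_i(X,B)\}$$
has mass at least $\delta_i/2\ge\delta$. Apply Fact 2 to these sets.

Let $\Delta''=\max_{X,B}[W_i(X,B)-U(X,B)]$. Every state $z$ that is not high satisfies $V^*(z)-\bar U(z)\le\Delta''+\eta\varepsilon$. The chosen witnesses end only in such states. Fact 1 therefore gives $\Delta''\le\gamma^k(\Delta''+\eta\varepsilon)$, and so $\Delta''\le\eta\varepsilon_k$. Since $Q^*(s,B)\le W_i(X(s),B)+\varepsilon$ for every $s$, we obtain with (9)
$$-\varepsilon-\eta\varepsilon_k\le\bar U-V^*\le\varepsilon_k .$$
Subtracting $(\varepsilon_k-\varepsilon)/2$ proves (b). **Q.E.D.**

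The next theorem shows that, in the worst case, further data are of no use until there are enough steps to complete a witness of depth $k+1$.

**Theorem 3:** Let $k\ge1$ and $0<\varepsilon\le1/2$ under either hypothesis, or let $k=0$ and $\varepsilon\ge0$ under (V). Choose integers $L>k$ and $\ell\ge1$, and put $D=bm^k$ and $n=\ell2^\ell$. Consider any learner that takes
$$T\le n^{1-1/D}/20\tag{11}$$
steps. There are a task in $\mathcal C\big(nm^L,\ (320D^2m^L)^{-1},\ 2L\ell\big)$ and an initial state on which, with probability at least $2/5$, its error is at least
$$\frac{\varepsilon+(1-k/L)\,\varepsilon_k}{2}\quad\text{if }k\ge1,\qquad\qquad\frac1{2(1-\gamma)}\quad\text{if }k=0 .$$

**Proof:** Put $d=D-1\ge1$. We construct two random tasks made of many trees. In the first, the edges that can incur a cost lie on at most $d$ branches of each tree, so a controller can soon avoid them. In the second, every edge below the top $k$ levels can incur a cost. Facts 3 and 4 will make the two tasks indistinguishable as long as no tree is traversed more than $d$ times.

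**Fact 3:** Let $0<\rho\le1/10$ and $t_*=\rho/(8d^2)$. There are probability distributions $\nu_0,\nu_1$ on the points $\{0,t_*\}\cup\{j^2/d^2:1\le j\le d\}$ that have the same moments up to order $d$ and satisfy
$$\nu_1(0)=0,\qquad 0<1-\nu_0(0)\le\rho .$$

For each of these $d+2$ points put $w_t=\prod_{t'\ne t}(t-t')^{-1}$. By Lagrange interpolation, $\sum_tw_tf(t)=0$ for every polynomial $f$ of degree at most $d$. The signs of the $w_t$ alternate along the line.

Let $\nu_0$ be proportional to $|w_t|$ on the points where $w_t$ has the sign of $w_0$, and let $\nu_1$ be proportional to $|w_t|$ on the others. Taking $f=1$ shows that the two normalizing constants agree, so the moments agree. The point $t_*$ belongs to $\nu_1$, and the points $0$ and $1/d^2$ belong to $\nu_0$. For $t=j^2/d^2$,
$$\frac{|w_t|}{|w_0|}=\frac{t_*}{t-t_*}\cdot\frac{2(d!)^2}{(d-j)!\,(d+j)!}\le\frac{4t_*}{t}=\frac{\rho}{2j^2}.$$
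These ratios sum to less than $\rho$, which proves Fact 3.

**Fact 4:** Let $\Gamma$ be a nonempty finite set, and let $\mathcal F$ be a nonempty family of its subsets that is closed under taking subsets. There are random vectors $y^0,y^1\in[0,1]^\Gamma$ with the following properties.

1. Each coordinate, and one minus each coordinate, is either zero or at least $1/(80d^2|\Gamma|)$.
2. All coordinates of $y^1$ are positive.
3. The support of $y^0$ always belongs to $\mathcal F$, and $\Pr(y^0=0)\ge9/10$.
4. A monomial $\prod_ey_e^{i_e}$ has the same expectation under $y^0$ and $y^1$ whenever all $i_e\le d$ and $\{e:i_e>0\}\in\mathcal F$.

Apply Fact 3 with $\rho=1/(10|\Gamma|)$, and put $\rho_0=1-\nu_0(0)$. Give $y^1$ independent coordinates with law $\nu_1$. For $R\in\mathcal F$ define
$$\sigma(R)=\sum_{R'\in\mathcal F,\ R'\supseteq R}(-1)^{|R'\setminus R|}\rho_0^{|R'|}\ \ge\ \rho_0^{|R|}\big(2-(1+\rho_0)^{|\Gamma|}\big)>0 .$$
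Since $\mathcal F$ is closed under taking subsets, inclusion–exclusion gives
$$\sum_{R\in\mathcal F,\ R\supseteq K}\sigma(R)=\rho_0^{|K|}\qquad(K\in\mathcal F).\tag{12}$$
The case $K=\emptyset$ shows that $\sigma$ is a probability distribution.

Draw $R$ from $\sigma$. Set $y^0_e=0$ outside $R$, and draw the coordinates in $R$ independently from $\nu_0$ conditioned to be nonzero. By (12), $\Pr(R\ne\emptyset)\le|\Gamma|\rho_0\le1/10$. A monomial as in property 4, with support $K$, has expectation
$$\rho_0^{|K|}\prod_{e\in K}\Big(\rho_0^{-1}\int t^{i_e}\,d\nu_0\Big)=\prod_{e\in K}\int t^{i_e}\,d\nu_1 .$$
Properties 1 and 2 follow from the choice of points. This proves Fact 4.

*States and transitions.* There are $n$ *blocks* $(j,x)$, with $j\in\mathbb Z/\ell\mathbb Z$ and $x\in\{0,1\}^\ell$. A state is a triple $(j,x,w)$, where $w$ is a word over $A$ of length less than $L$. We call $|w|$ its depth, and a state of depth zero a root. There is one cluster for each depth.

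Action $a$ in state $(j,x,w)$ uses the *edge* $wa$ of the block. If $|w|<L-1$, the successor is $(j,x,wa)$. If $|w|=L-1$, the successor is the root of block $(j+1,x_2\cdots x_\ell\xi)$, where $\xi$ is a fresh fair bit. The initial state is the root of $(0,x)$, with $x$ uniformly random. Thus the learner has no influence on the sequence of blocks.

Under uniformly random actions, $(j,|w|)$ moves around a cycle of length $L\ell$. From any initial state, after at least $L\ell$ steps, $x$ and $w$ are independent and uniform given the position on this cycle. Averaging over times $L\ell+1,\dots,2L\ell$ therefore gives the stationary distribution exactly. So the mixing condition in (C2) holds with $\tau_0=2L\ell$, and each cluster has mass $1/L$.

*Costs.* Let $\Gamma$ be the set of edges of one block, so $|\Gamma|\le2m^L$. A *branch* is the set of nonempty prefixes of a word of length $L$. Let $\mathcal F$ consist of the sets of edges that can be covered by at most $d$ branches. Put $c=(1-\gamma)\varepsilon_k$ if $k\ge1$, and $c=1$ if $k=0$.

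In Task $\theta\in\{0,1\}$, each block receives its own independent copy $y$ of $y^\theta$, drawn once before learning starts. Edges of length at most $k$ cost zero. At each use, a longer edge $e$ costs $c$ with probability $y_e$ and zero otherwise, independently of everything else.

Let $u$ be an independent, uniformly random state of depth $k$. If $k\ge1$, then in Task 1 only we add $\varepsilon$ to every cost incurred on leaving $u$. All costs lie in $[0,1]$, since $c\le\varepsilon\le1/2$ when $k\ge1$. Property 1 and the fair bit $\xi$ give (C1) with the stated $p$, which is also less than $1/L$.

*Values in Task 0.* In each block fix at most $d$ branches covering the support of $y$. Given a state $s$ and $B\in\mathcal B$, choose the action in $B$ whose edge lies on the fewest of these branches. Continue to the end of the block, each time choosing the edge, among all $m$, that lies on the fewest of them.

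The $i$-th chosen edge lies on at most $d/(bm^{i-1})$ of the branches. This is less than one for $i>k$. Hence only the first $k$ chosen edges can incur a cost. If $s$ is a root, those edges cost zero by construction. A controller can therefore go from root to root forever at no cost, and every root has value zero. It follows that
$$0\le Q^*(s,B)\le c\,\frac{1-\gamma^k}{1-\gamma}\le\varepsilon\qquad\text{for all }s,B .$$
So Task 0 satisfies the chosen hypothesis. If $y=0$ in the block of $u$, then $V^*(u)=0$. By property 3 this has probability at least $9/10$.

*Values in Task 1.* First ignore the change at $u$. By property 2 every edge of length greater than $k$ has worst cost $c$. All Q values at depth $i$ therefore equal one number $v_i$, and
$$v_k=\frac{c}{1-\gamma}\cdot\frac{1-\gamma^{L-k}}{1-\gamma^L}\ge\Big(1-\frac kL\Big)\frac c{1-\gamma},\tag{13}$$
by concavity of $t\mapsto1-\gamma^t$.

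Now let $k\ge1$. The change at $u$ raises its Q values by $\varepsilon$. It also raises one Q value of the unique predecessor of $u$ by $\gamma\varepsilon$. That predecessor has another action, so its optimal value stays the same, and (1) holds with all other values unchanged. Thus Task 1 satisfies (Q), and hence (V). In Task 1 we always have $V^*(u)=g$, where $g=v_k+\varepsilon$ if $k\ge1$ and $g=1/(1-\gamma)$ if $k=0$.

*Indistinguishability.* Let $\mathcal G$ be the event that, among the first $T$ blocks in the sequence, none occurs $D$ times and none contains $u$. The second requirement fails with probability at most $T/n\le1/20$.

If $T\le\ell$, no block repeats. Otherwise each index $j$ occurs at most $2T/\ell$ times. The strings $x$ at these occurrences are disjoint segments of a sequence of fair bits, so they are independent and uniform. By (11), the first requirement fails with probability at most
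$$\ell\,\frac{(2T/\ell)^D}{D!}\,2^{-\ell(D-1)}=\frac{(2T)^D}{D!\,n^{D-1}}\le\frac1{200}.\tag{14}$$

Condition on $u$, the sequence of blocks and the learner's random seed, and suppose $\mathcal G$ holds. These variables have the same law in both tasks and are independent of the vectors $y$. The probability of any compatible record of $T$ steps is a product over blocks of factors
$$\mathbf E\prod_{e:\,|e|>k}y_e^{\,i_e}(1-y_e)^{i'_e},$$
where $i_e$ and $i'_e$ count the uses of $e$ with cost $c$ and with cost zero. This holds for an adaptive learner because, given its seed, each action is determined by the earlier record.

Each block is traversed at most $d$ times. Thus $i_e+i'_e\le d$, and the edges used form a member of $\mathcal F$. On expanding the product, property 4 shows that every factor is the same in both tasks.

The two laws of $\hat V(u)$ therefore differ in total variation by at most $1/20+1/200=0.055$. Writing $\Pr_\theta$ for probability in Task $\theta$, we get
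$$\Pr\nolimits_0(\hat V(u)\ge g/2)+\Pr\nolimits_1(\hat V(u)<g/2)\ge0.945 .$$
Since $V^*(u)=0$ with probability at least $0.9$ in Task 0, the two probabilities of an error of at least $g/2$ sum to at least $0.845$. One of them exceeds $2/5$. By averaging, the same holds for some fixed task and initial state. Inequality (13) completes the proof. **Q.E.D.**

**Proof of Theorem 1:** Suppose $\alpha>1-1/d_k$. For fixed $p$ and $\eta$, condition (8) holds with $\beta=1/3$, $\tau=(\ln N)^2$ and $T=\lfloor N^\alpha\rfloor$ for all large $N$. Letting $\eta\to0$ in Theorem 2(b) gives the upper bound in (7). The constant estimate $1/(2(1-\gamma))$ gives the upper bound in the last assertion.

Suppose $\alpha<1-1/D$, where $D=bm^k=d_{k+1}$. Fix $L>k$, and take the largest $\ell$ with $\ell2^\ell m^L\le N$. Then $n\ge N/(4m^L)$. For all large $N$ we have $2L\ell\le(\ln N)^2$, and $T=\lfloor N^\alpha\rfloor$ satisfies (11). Theorem 3 applies with a value of $p$ independent of $N$. Letting $L\to\infty$ gives both lower bounds. The remaining case, $\varepsilon=0$ with $k\ge1$, needs no lower bound. **Q.E.D.**

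## 5. Examples

Table 1 evaluates Theorem 1 for two actions and $\gamma=0.95$, where all values lie in $[0,20]$. The first entry under (Q) is attained by aggregated Q-hat-learning with replay, after subtracting $\gamma\varepsilon/(2(1-\gamma))$.

Table 1: The optimal error $E(\alpha)$ for $\varepsilon\le1/2$ (coefficients rounded)

| Exponent $\alpha$ | $(0,\frac12)$ | $(\frac12,\frac34)$ | $(\frac34,\frac78)$ | $(\frac78,\frac{15}{16})$ |
|---|---|---|---|---|
| Hypothesis (V) | $10$ | $10.5\,\varepsilon$ | $5.63\,\varepsilon$ | $4.01\,\varepsilon$ |
| Hypothesis (Q) | $10.5\,\varepsilon$ | $5.63\,\varepsilon$ | $4.01\,\varepsilon$ | $3.20\,\varepsilon$ |

**Example 1:** Under (V), observing the true states is necessary. Take $S=A=\{0,1\}$ and one cluster. Let every state, including the first, be drawn by a fair coin. Let the cost be zero if $a=s$ and one otherwise. Then $V^*=0$, so (V) holds with $\varepsilon=0$. Under random actions, aggregated Q-hat-learning nevertheless converges to $1/(1-\gamma)$. The error asked about in [1] can thus be the whole range of values.

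If each cost is instead an independent fair bit, then $V^*=1/(1-\gamma)$, again with $\varepsilon=0$. A learner that sees only clusters and costs has the same law of observations in both tasks. It cannot guarantee an error below $1/(2(1-\gamma))$, however long it runs.

**Example 2:** The exact constant in Theorem 1 was obtained with small transition probabilities. For two actions under (V), a comparable lower bound holds with $p=1/4$ and one cluster when $\gamma$ is close to one.

Let $A=\{0,1\}$, $0<\varepsilon\le1/2$ and $D=2^L$. Connect $n=\ell2^\ell$ blocks as before. Now every action is followed by a fair coin, and a state within a block is a history $w=(a_1,\omega_1,\dots,a_i,\omega_i)$ of actions and coins, with $i<L$. Condition (C2) again holds with $\tau_0=2L\ell$.

In Task $\theta$, each block independently receives bits $z_\omega$, $\omega\in\{0,1\}^L$, that are uniform subject to having parity $\theta$. For a shorter word $\omega$, let $z_\omega$ be the parity of the bits indexed by its extensions. Label the empty history by $h=\theta$. If $w$ has coin sequence $\omega$, put
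$$h(w,a,1)=z_{\omega1}\oplus a,\qquad h(w,a,0)=h(w)\oplus z_{\omega1}\oplus a .$$
The last step of a block costs $\varepsilon/2$ times the label of the completed history. All other steps cost zero.

If $h(w)=0$, one action makes both following labels zero. If $h(w)=1$, the two following labels differ for either action. Hence $\min_a\max_{\omega'}h(w,a,\omega')=h(w)$. The value $v$ of a root and the values at depth $i$ are therefore
$$v=\frac{\theta\varepsilon\gamma^{L-1}}{2(1-\gamma^L)},\qquad V^*(w)=\frac\varepsilon2\gamma^{L-1-i}h(w)+\gamma^{L-i}v .$$
All values lie in $[\gamma^Lv,\ v+\varepsilon/2]$, an interval of length at most $\varepsilon$. So (V) holds with one cluster.

By induction, $h(w)\oplus z_\omega$ is a function of $w$ alone, the same in both tasks. A pass through a block thus reveals at most one of its $D$ bits, selected by the coins. Any $D-1$ of these bits are independent and uniform in both tasks. By (14), the two tasks are indistinguishable under (11) except with probability $1/200$. Every learner obeying (11) therefore has, on some task and with probability at least $2/5$, an error of at least $\varepsilon\gamma^{L-1}/(4(1-\gamma^L))$.

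Take $\ell=D$, and let $N=n(D^2-1)/3$ be the number of states. Then $n^{1/D}\le3$ and $D\le\log_2N$. If $1/(1-\gamma)\ge2L$, then $\gamma^{L-1}\ge1/2$, and the bound says that
$$T\le\frac{N}{20(\log_2N)^2}\quad\text{forces an error of at least}\quad\frac{\varepsilon}{8(1-\gamma)\log_2\log_2N}.$$
On the other hand, every state has stationary mass at least $1/(LN)$. So $O(N\log^3N)$ random steps reveal every transition with high probability, after which (2) with replay converges to $V^*$. On these tasks the error falls from the displayed level to zero within a polylogarithmic factor in the number of steps.

## 6. Conclusions

For rapidly mixing minimax tasks with transition probabilities and cluster frequencies bounded below, we have found the asymptotically best value error after $N^\alpha$ steps, for every $0<\alpha<1$ other than the jump points. With similar Q values, aggregated Q-hat-learning with replay and an offset cannot be improved below the exponent $1-1/m$. With only similar optimal values, no learner can guarantee anything useful below that exponent. Each further level of accuracy needs $m$ times as many chance visits to one state.

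These results concern the estimation of values, and they do not bound the loss of a learned policy. The constant in Theorem 2(b) is very large, although Theorem 2(a) comes within a factor of two of the optimal error with constants polynomial in $m/p$ for fixed $k$. The exact error for a fixed $p$, and at the jump points, remains open.
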